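# A Conservation Law for the Outlying Eigenvalues of a Large Dimensional Dynamic Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_t=\sum_{j=1}^k\sum_{i=0}^{q_j}\Lambda_{ji}f_{j,t-i}+e_t$ be an $n$-dimensional dynamic factor model with white factors and white noise. Suppose that $n/T\to c>0$, and put
$$\Phi_n(\tau)=\frac1{2T}\sum_{t=1}^T(R_tR_{t+\tau}'+R_{t+\tau}R_t').$$
For pervasive factors, the outlying eigenvalues of $\Phi_n(\tau)$ vary widely from one lag to the next. We show that their normalized product is conserved. If all factor strengths diverge, at whatever rates, then for every $\tau\ge1$
$$\prod_{\text{outliers of }\Phi_n(\tau)}\frac{|\ell|}{c}\ \sim\prod_{\text{outliers of }\Phi_n(0)}\frac{\ell}{2c}.$$
For strengths of larger order than $\sqrt T$, the logarithm of the ratio obeys a central limit theorem free of the loadings and of the fourth moments. Individual outliers, in contrast, can have random limits. We also count the outliers at every lag. Above an explicit finite strength there are $\sum_j\{q_j+1+\operatorname{dist}(q_j+1,2\tau\mathbb Z)\}$ of them, and no loadings produce more. A Möbius inversion of these counts recovers $k$ and each $q_j$.

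## 1 Introduction

The empirical spectral distribution (ESD) of a symmetric matrix puts equal mass on its eigenvalues. Its weak limit along a sequence of matrices is the limiting spectral distribution (LSD). A fixed number of factors does not change the LSD, so one looks for factors among the eigenvalues outside its support. We study these eigenvalues in the model
$$R_t=\sum_{j=1}^k\sum_{i\in S_j}\Lambda_{ji}f_{j,t-i}+e_t,\qquad e_t=(\varepsilon_{1t},\dots,\varepsilon_{nt})',$$
where $S_j$ is the finite set of lags at which factor $j$ acts. The model has *no gaps* if $S_j=\{0,\dots,q_j\}$ for every $j$, and we then put $q=\max_jq_j$.

Let $S=\{(j,i):i\in S_j\}$ and $r=|S|$. Collect the nonrandom vectors $\Lambda_{ji}$ in an $n\times r$ matrix $\Lambda$ of full column rank. The eigenvalues of $Q=\Lambda'\Lambda$ are the factor *strengths*, and $\lambda_{\min}$ is the smallest. Throughout, $\{f_{jt}\}$ and $\{\varepsilon_{it}\}$ are independent arrays, each of i.i.d. real variables with mean 0, variance 1 and finite fourth moment. The set $S$ and the lag $\tau$ are fixed, and $c_n=n/T\to c\in(0,\infty)$.

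Let $M_n(\tau)$ be the matrix $\Phi_n(\tau)$ formed from the noise alone, and let $d_\tau$ be the right end of its LSD. Fix any $x_\tau>d_\tau$. An *outlier* is an eigenvalue $\ell$ of $\Phi_n(\tau)$ with $|\ell|>x_\tau$.

Bai, Wang, Xue and Harding (2015), henceforth BWXH, estimate $k$ and a common lag order $q$ by counting outliers. Building on Jin et al. (2014) and Wang et al. (2015), they derive an equation for the limits of the outliers when $Q$ converges. Setting $Q^{-1}=0$ in it, they find $2kq$ outliers at $\tau=q$ and $2k(q+1)$ at $\tau>q$.

Their equation is the same for all $\tau>q$. Yet in their simulation, where $q=2$ and $Q$ is of order $n$, the largest outliers at lags 3, 4 and 5 have moduli 641, 156 and 129. This suggests our question: *is anything about the size of the outliers the same at all lags?* We obtain the following results.

1. The normalized product of the outliers is asymptotically the same at all lags, including $1\le\tau\le q$ (Theorem 6.1). We find its fluctuations (Theorem 6.2) and the exact factor by which gaps break the law.
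2. For $Q$ of order $n$ and $\tau>q$, the rescaled outliers themselves converge to the roots of a random equation (Theorem 7.1). This explains the discrepancy above.
3. The number of outliers is found for every lag, every $S$ and every $c$, with no upper bound or commutativity condition on $Q$ (Theorem 4.1). Without gaps, these numbers determine $q_1,\dots,q_k$ (Theorem 5.1).

Apart from BWXH, the closest work is Fan, Johnstone and Sun (2018), on Gaussian matrices $Y'BY$ with indefinite $B$ and bounded spikes. They observed that a spike $\theta$ which is absent from the mean of the matrix can create two outliers near $\pm\mathrm{const}\sqrt\theta$. The same mechanism creates our outliers of intermediate size. That one spike may yield several outliers was shown by Belinschi et al. (2017).

For singular values of unsymmetrized autocovariance matrices, Lam and Yao (2012) give rates and Li, Wang and Yao (2017) give the phase transition. Bi et al. (2022) prove asymptotic normality for divergent spikes of comparable strength and nonzero autocovariance. Other estimators of the number of dynamic factors appear in Bai and Ng (2007), Hallin and Liška (2007) and Ha (2026). To our knowledge, results 1–3 are new, except for the two counts of BWXH.

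Section 2 lists the results that we quote, and Section 3 reduces the problem to fixed dimension. Section 4 counts the outliers, and Section 5 estimates the orders. Section 6 proves the conservation law, and Section 7 treats individual outliers. Section 8 checks the law on the table of BWXH. Two proofs are left to the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm. For a symmetric matrix, $\iota_+$ and $\iota_-$ count its positive and negative eigenvalues, and $\operatorname{pdet}$ is the product of the moduli of its nonzero eigenvalues. Random quantities converge in probability unless otherwise stated, and "w.h.p." means with probability tending to 1.

## 2 Some known results

**Lemma 2.1** (Marčenko and Pastur (1967); Yin, Bai and Krishnaiah (1988); Jin et al. (2014); Wang et al. (2015), Theorems 1.2 and 1.3). *Almost surely, the ESD of $M_n(\tau)$ tends to a nonrandom law $\mathcal F_\tau$, and $\|M_n(\tau)\|\to d_\tau$. Here $d_0=(1+\sqrt c)^2$. For $\tau\ge1$ the law is symmetric and does not depend on $\tau$. With $g(z)=\int(z-x)^{-1}d\mathcal F_\tau(x)$ and $u=u(z)=cg(z)$,*
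$$zu(1-u)=c(1-u)+u\quad(\tau=0),\qquad(1-u^2)(zu+1-c)^2=1\quad(\tau\ge1).\tag{2.1}$$

Neither equation allows $u=1$. Since $u(\infty)=0$ and $\mathcal F_\tau$ has nonnegative moments, it follows that $|u(z)|\le u(|z|)<1$ for $|z|>d_\tau$.

**Lemma 2.2** (Burkholder (1973)). *For complex martingale differences $\xi_i$ and $p\ge2$, $\mathrm E|\sum\xi_i|^p\le C_p\mathrm E(\sum|\xi_i|^2)^{p/2}$.*

**Lemma 2.3** (Bai and Silverstein (2010), Lemma B.26). *Let $x$ have independent standardized entries whose $l$-th absolute moments are at most $v_l$. For a nonrandom matrix $Y$ and $p\ge1$,*
$$\mathrm E|x^*Yx-\operatorname{tr}Y|^p\le C_p\{(v_4\operatorname{tr}YY^*)^{p/2}+v_{2p}\operatorname{tr}(YY^*)^{p/2}\}.$$

**Lemma 2.4** (Haynsworth (1968)). *The inertia of a symmetric matrix is the sum of the inertias of an invertible principal block and of its Schur complement.*

## 3 Reduction to a matrix of fixed dimension

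Fix $\tau\ge0$ and write $\Phi=\Phi_n(\tau)$, $M=M_n(\tau)$. With $t$ running over $1,\dots,T+\tau$, let $X=(\varepsilon_{it})/\sqrt T$ and $F=(f_{j,t-i})/\sqrt T$, the rows of $F$ being indexed by $(j,i)\in S$. Let $A=\frac12\sum_{t\le T}(\delta_t\delta_{t+\tau}'+\delta_{t+\tau}\delta_t')$, where the $\delta_t$ are coordinate vectors. Then $\|A\|\le1$ and
$$M=XAX',\qquad\Phi=(X+\Lambda F)A(X+\Lambda F)'.$$

On $\ell^2(\{1,\dots,k\}\times\mathbb Z)$, let $\mathcal L$ be the shift $\delta_{(j,i)}\mapsto\delta_{(j,i+\tau)}$, and let $\mathcal A=(\mathcal L+\mathcal L^{-1})/2$. Writing $[\cdot]_S$ for the principal submatrix on $S$, define
$$H=[\mathcal A]_S,\qquad J=[\mathcal A^2]_S,\qquad K(u)=[\mathcal A(I-u\mathcal A)^{-1}]_S=H+uJ+\cdots\quad(|u|<1).$$
The operator $\mathcal A$ is injective on finitely supported vectors, so $J$ is positive definite.

Let $\hat\gamma_{jj'}(h)=T^{-1}\sum_{t\le T}f_{jt}f_{j',t+h}$, and let $\hat\Gamma$ have entry $\hat\gamma_{jj'}(i-i')$ at position $((j,i),(j',i'))$. For fixed $p$, the matrix $A^p$ is banded Toeplitz except in a bounded number of entries. Hence
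$$FA^pF'=[\mathcal A^p\hat\Gamma]_S+O_P(T^{-1})=[\mathcal A^p]_S+O_P(T^{-1/2}).\tag{3.1}$$
In particular, $\hat H:=FAF'\to H$. For $\tau\ge1$ the nonzero entries of $H$ equal $1/2$. BWXH write 1 for them, which does not affect their two counts.

Put
$$B=\Lambda Q^{-1/2},\quad W=XAF',\quad G=(zI-M)^{-1},\quad\hat K(z)=\hat H+W'GW.$$

**Lemma 3.1.** *For any $\rho>d_\tau$, uniformly on $|z|\ge\rho$,*
$$B'GB\to g(z)I,\qquad\hat K(z)\to K(u(z)),\qquad B'GW=O_P(T^{-1/2}).$$
*Consequently, taking coefficients of $1/z$, we have $W'W\to cJ$ and $B'W=O_P(T^{-1/2})$.*

Such limits are familiar for positive definite $A$; see Bai, Miao and Pan (2007) and Knowles and Yin (2017). The Appendix gives a proof for our indefinite $A$.

The next step is the usual finite rank reduction, as in Benaych-Georges and Nadakuditi (2011). We arrange it so that the strengths enter only through $Q^{-1/2}$, which lets them diverge at arbitrary rates. Define
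$$D_n(z)=\begin{pmatrix}B'GB&B'GW-Q^{-1/2}\\W'GB-Q^{-1/2}&\hat K(z)\end{pmatrix}.$$

**Lemma 3.2.** *For $z$ outside the spectrum of $M$,*
$$\det(zI-\Phi)=(-1)^r\det Q\,\det(zI-M)\,\det D_n(z).\tag{3.2}$$
*If $x>\|M\|$, then $\Phi$ has $\iota_+(D_n(x))-r$ eigenvalues above $x$ and $\iota_-(D_n(-x))-r$ below $-x$.*

*Proof.* We have $\Phi=M+UCU'$, where $U=(B,W)$ and
$$C=\begin{pmatrix}Q^{1/2}\hat HQ^{1/2}&Q^{1/2}\\Q^{1/2}&0\end{pmatrix},\qquad C^{-1}=\begin{pmatrix}0&Q^{-1/2}\\Q^{-1/2}&-\hat H\end{pmatrix}.$$
Here $\det C=(-1)^r\det Q$ and $\iota_\pm(C)=r$. The two Schur complements of $\begin{pmatrix}zI-M&U\\U'&C^{-1}\end{pmatrix}$ are $zI-\Phi$ and $-D_n(z)$. Computing its determinant and inertia in both ways gives the claims. ∎

## 4 Number of outliers

For $\tau\ge1$, a *run* is a maximal subset of $S$ of the form $\{(j,i),(j,i+\tau),\dots,(j,i+(L-1)\tau)\}$, and $L$ is its length. Put
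$$\omega_\tau=\#\{\text{runs of odd length}\},\qquad\nu_\tau=\sum_{\text{runs}}\lfloor L/2\rfloor,$$
so that $r=2\nu_\tau+\omega_\tau$. We set $\omega_0=0$ and often drop the subscript.

The following lemma is the reason that the count does not depend on $c$. Its proof uses test vectors supported on a matching, a device from spectral graph theory (compare Guo and Tan (2001)).

**Lemma 4.1.** *Let $\tau\ge1$ and $0<u<1$. Then $K(u)$ has $\nu+\omega$ positive and $\nu$ negative eigenvalues. Moreover, $K(-u)$ is orthogonally similar to $-K(u)$.*

*Proof.* The matrix $H$ is a direct sum over runs. A run of length $L$ contributes the eigenvalues $\cos(\pi l/(L+1))$, $1\le l\le L$. Thus $H$ has $\nu$ positive, $\nu$ negative and $\omega$ zero eigenvalues. The difference $K(u)-H=u[\mathcal A^2(I-u\mathcal A)^{-1}]_S$ is positive definite, so $\iota_+(K(u))\ge\nu+\omega$.

Next choose $\nu$ disjoint pairs $\{(j,i),(j,i+\tau)\}$ in $S$. Let $y\ne0$ be supported on their first points, and put $v=(I-\mathcal L)y$. Then $v$ is supported on $S$. Also $y'\mathcal Ay=0$, because the pairs are disjoint. We use $(I-\mathcal L)'(I-\mathcal L)=2(I-\mathcal A)$ and the identity
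$$\frac{a(1-a)}{1-ua}=a-\frac{(1-u)a^2}{1-ua}$$
to obtain
$$v'K(u)v=-2(1-u)\,y'\mathcal A^2(I-u\mathcal A)^{-1}y<0.$$
Hence $\iota_-(K(u))\ge\nu$. The two lower bounds add up to $r$, so both are equalities.

Finally, conjugation by the diagonal operator $(-1)^{\lfloor i/\tau\rfloor}$ turns $\mathcal A$ into $-\mathcal A$. ∎

Let $N^+(\tau)$ and $N^-(\tau)$ count the positive and negative outliers, and let $N(\tau)$ be their sum. For $\tau\ge0$, let $\alpha_\tau$ be the smallest positive eigenvalue of $K(u(x_\tau))$, and put
$$\lambda_\tau^*=\frac1{g(x_\tau)\alpha_\tau}.$$

**Theorem 4.1.** *Let $\tau\ge1$.*

*(a) W.h.p., $N^\pm(\tau)\le\nu_\tau+\omega_\tau$ simultaneously for all $n\times r$ matrices $\Lambda$, of any rank.*

*(b) If $\liminf\lambda_{\min}>\lambda_\tau^*$, then w.h.p. both bounds are attained, so that*
$$N(\tau)=r+\omega_\tau=2(r-\nu_\tau).$$

*(c) If $Q\to\lambda I$ with $0<\lambda<\lambda_\tau^*$, then w.h.p. neither bound is attained.*

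*At lag 0, $N(0)=r$ w.h.p. if $\liminf\lambda_{\min}>\lambda_0^*$.*

*Proof.* Write $x=x_\tau$, $g=g(x)$ and $u=u(x)$. W.h.p. $\|M\|<x$. Deleting $r$ rows and the corresponding columns lowers $\iota_\pm$ by at most $r$. Lemma 3.2 therefore gives
$$N^+(\tau)\le\iota_+(\hat K(x)),\qquad N^-(\tau)\le\iota_-(\hat K(-x)).$$
The right sides do not involve $\Lambda$. The left sides are lower semicontinuous in $\Lambda$, so the inequalities extend to deficient rank. Lemmas 3.1 and 4.1 now prove (a).

In (b) and (c), $Q^{-1/2}$ is bounded. The upper left block of $D_n(\pm x)$ tends to $\pm gI$. Taking its Schur complement, we find that w.h.p.
$$N^\pm(\tau)=\iota_+\big(\pm K(\pm u)-g^{-1}Q^{-1}+o_P(1)\big).$$
For either sign, the $(\nu+\omega)$-th largest eigenvalue of $\pm K(\pm u)$ is $\alpha_\tau$. Weyl's inequality gives (b) and (c).

At lag 0, $\Phi$ is nonnegative definite and $K(u)=(1-u)^{-1}I$. The argument for $N^+$ then applies with $r$ in place of $\nu+\omega$. ∎

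*Remark 4.1.* Full counts need only bounded strengths. For example, let $c=1$ and let $x_\tau\downarrow d_\tau$. By (2.1), $\lambda_0^*\to1$, which is the usual spiked model threshold. In a model without gaps and for $\tau>q$, we have $K(u)=u^{-1}\{(1-u^2)^{-1/2}-1\}I$ and $d_\tau=2$, so $\lambda_\tau^*\to1+\sqrt2$.

## 5 Estimation of $k$ and $q_1,\dots,q_k$

Suppose that there are no gaps, and write
$$q_j+1=2\tau a_j+b_j,\qquad0\le b_j<2\tau.\tag{5.1}$$
The runs of factor $j$ are the residue classes of $\{0,\dots,q_j\}$ modulo $\tau$. Exactly $\min(b_j,2\tau-b_j)$ of them have odd length. The count in Theorem 4.1(b) is thus
$$N(\tau)=\sum_{j=1}^k\big\{q_j+1+\operatorname{dist}(q_j+1,2\tau\mathbb Z)\big\}.\tag{5.2}$$
This contains the two counts of BWXH. It need not be monotone: for $k=1$ and $q_1=5$, the counts at lags $1,\dots,6$ are $6,8,6,8,10,12$.

To invert (5.2), put $\hat\nu_\tau=N(0)-N(\tau)/2$ for $\tau=1,2,\dots$, until the first lag at which this is nonpositive. From that lag on, put $\hat\nu_\tau=0$. With $\mu$ the Möbius function, define $\tilde\mu(2^al)=\mu(l)\max(1,2^{a-1})$ for odd $l$. Let
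$$\hat s(0)=N(0),\qquad\hat s(h)=\sum_{m\ge1}\tilde\mu(m)\hat\nu_{mh}\quad(h\ge1).$$

**Theorem 5.1.** *Suppose that there are no gaps and $\liminf\lambda_{\min}>\max_{0\le\tau\le q+1}\lambda_\tau^*$. Then w.h.p.*
$$k=\hat s(0)-\hat s(1),\qquad\#\{j:q_j=h\}=\hat s(h)-2\hat s(h+1)+\hat s(h+2)\quad\text{for all }h\ge0.$$

*Proof.* We have $\nu_\tau>0$ exactly when $1\le\tau\le q$. By Theorem 4.1, w.h.p. $N(0)=r$ and $\hat\nu_\tau=\nu_\tau$ for all $\tau\ge1$.

Let $s(h)=\sum_j(q_j+1-h)_+$. Counting pairs of lags at distance $m\tau$ gives $s(m\tau)=\sum_{\text{runs}}(L-m)_+$. Since $\sum_{m\ge1}(-1)^{m-1}(L-m)_+=\lfloor L/2\rfloor$,
$$\nu_\tau=\sum_{m\ge1}(-1)^{m-1}s(m\tau).$$
The Dirichlet series of $(-1)^{m-1}$ is $(1-2^{1-w})\zeta(w)$. By the Euler product, its reciprocal has coefficients $\tilde\mu(m)$. Hence $\hat s=s$ w.h.p., and the claims follow by taking differences. ∎

The number $s(h)$ is the rank of the lag $h$ autocovariance of the common component. The theorem shows that the counts from the symmetrized matrices retain all these ranks.

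*Remark 5.1.* With gaps, the counts need not determine even $k$. Compare the lag sets $\{0,1,3\},\{0\},\{0\},\{0\}$ with $\{0,1\},\{0,2\},\{0,3\}$. Both have $r=6$, $\nu_1=\nu_2=\nu_3=1$ and $\nu_\tau=0$ for $\tau>3$.

## 6 Product of outliers

For $\tau\ge1$, define
$$\Delta_n(\tau)=\sum_{\text{outliers of }\Phi_n(\tau)}\log\frac{|\ell|}{c_n}\ -\sum_{\text{outliers of }\Phi_n(0)}\log\frac{\ell}{2c_n}.$$
A *chain* is a maximal sequence of odd runs of one factor in which each run starts $2\tau$ after the preceding one ends. Let $\chi_\tau=\prod(h+1)2^{-h}$, where the product is over chains and $h$ is the number of runs in the chain. Without gaps every chain has $h=1$, so $\chi_\tau=1$.

**Theorem 6.1.** *If $\lambda_{\min}\to\infty$, then $\Delta_n(\tau)\to\log\chi_\tau$ for every $\tau\ge1$. In particular, $\Delta_n(\tau)\to0$ at every such lag when there are no gaps.*

**Theorem 6.2.** *If there are no gaps and $\lambda_{\min}/\sqrt T\to\infty$, then $\sqrt T\Delta_n(\tau)$ converges in law to a centered normal variable with variance*
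$$\sigma_\tau^2=\frac{2\omega_\tau}c+\sum_{j=1}^k(4\tau^2a_j+b_j^2),$$
*where $a_j,b_j$ are given by (5.1).*

No relation among the rates of the strengths is assumed. The proofs do not locate the outliers individually. Instead they obtain the product by averaging (3.2) over a fixed circle.

We need an elementary expansion. Let $L_0$ be symmetric, and let the $m$ orthonormal columns of $Y$ span its kernel. In an eigenbasis of $L_0$, factoring $\epsilon$ out of $m$ rows gives
$$\det(L_0+\epsilon L_1+O(\epsilon^2))=\pm\epsilon^m\{\operatorname{pdet}(L_0)\det(Y'L_1Y)+O(\epsilon)\}.\tag{6.1}$$

Let the $\omega$ orthonormal columns of $Z$ span $\ker H$; empty determinants equal 1. Put $D(z)=\operatorname{diag}(g(z)I_r,K(u(z)))$. By (6.1) and the positivity of $J$, the function $\det D$ has a zero of order exactly $r+\omega$ at infinity. Fix $\rho>x_\tau$ so large that it has no finite zero in $|z|\ge\rho$. Write $\langle\cdot\rangle$ for the mean over $|z|=\rho$, and define the real matrix $K_0=\langle K(u(z))^{-1}\rangle$.

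**Lemma 6.1.** *Let $\tau\ge0$ and $\lambda_{\min}\to\infty$. The product $\Pi_n(\tau)$ of the moduli of the outliers satisfies*
$$\log\frac{\Pi_n(\tau)}{\det Q}=\log\operatorname{pdet}H+\log\det(Z'W'WZ)+\operatorname{tr}K_0(\hat H-H)+o_P(T^{-1/2})+O_P(\lambda_{\min}^{-1}).\tag{6.2}$$

*Proof.* Put $N=r+\omega$. Apply Theorem 4.1 with the thresholds $x_\tau$ and $\rho$. W.h.p. there are $N$ outliers, all of modulus greater than $\rho$, and $\|M\|<x_\tau$. Since $\langle\log|z-\ell|\rangle=\log\max(\rho,|\ell|)$, identity (3.2) yields
$$\log\frac{\Pi_n(\tau)}{\det Q}=\big\langle\log|z^N\det D_n(z)|\big\rangle.\tag{6.3}$$
Split $D_n=\tilde D_n+\Theta_n$, where
$$\tilde D_n=U'GU+\begin{pmatrix}0&0\\0&H\end{pmatrix},\qquad\Theta_n=\begin{pmatrix}0&-Q^{-1/2}\\-Q^{-1/2}&\hat H-H\end{pmatrix}.$$

By (6.1), $z^N\det\tilde D_n(z)$ is analytic on $|z|\ge\rho$, including at infinity, where its modulus is
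$$\operatorname{pdet}(H)\det\{Z'W'(I-BB')WZ\}.$$
It converges uniformly on the circle to $z^N\det D(z)$ by Lemma 3.1, and hence uniformly outside the circle by the maximum principle. So w.h.p. it has no zero there. The mean value property, together with $B'W=O_P(T^{-1/2})$, gives
$$\big\langle\log|z^N\det\tilde D_n|\big\rangle=\log\operatorname{pdet}H+\log\det(Z'W'WZ)+O_P(T^{-1}).\tag{6.4}$$

Uniformly on the circle,
$$\log|\det D_n|-\log|\det\tilde D_n|=\operatorname{Re}\operatorname{tr}(\tilde D_n^{-1}\Theta_n)+O_P(\|\Theta_n\|^2),\tag{6.5}$$
and $\|\Theta_n\|^2=O_P(\lambda_{\min}^{-1}+T^{-1})$. By Lemma 3.1, the off-diagonal blocks of $\tilde D_n^{-1}$ are $O_P(T^{-1/2})$, and its lower right block is $K(u(z))^{-1}+o_P(1)$. The trace in (6.5) is therefore $\operatorname{tr}K(u(z))^{-1}(\hat H-H)+o_P(T^{-1/2})$. Averaging (6.5) and using (6.3) and (6.4) proves the lemma. ∎

At lag 0 we have $H=K_0=I$, so
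$$\log\frac{\Pi_n(0)}{\det Q}=\operatorname{tr}(FF'-I)+o_P(T^{-1/2})+O_P(\lambda_{\min}^{-1}).\tag{6.6}$$

*Proof of Theorem 6.1.* By (6.2), (6.6) and $W'W\to cJ$, it suffices to prove that
$$\operatorname{pdet}(H)\det(Z'JZ)=2^{-r}\chi_\tau.\tag{6.7}$$
By the three-term recurrence for tridiagonal determinants, a run of length $2m$ contributes $4^{-m}$ to $\operatorname{pdet}H$, and a run of length $2m+1$ contributes $(m+1)4^{-m}$.

A run of length $2m+1$ also supplies the column $v=(1,0,-1,0,\dots,(-1)^m)'/\sqrt{m+1}$ of $Z$. If the run starts at $(j,i)$, then
$$2\sqrt{m+1}\,\mathcal Av=\delta_{(j,i-\tau)}+(-1)^m\delta_{(j,i+(2m+1)\tau)}.\tag{6.8}$$
Hence the left side of (6.7) is $4^{-\nu-\omega}=2^{-r-\omega}$ times the Gram determinant of the vectors (6.8).

Two of these vectors overlap only if their runs are consecutive in a chain. A chain of $h$ runs gives a tridiagonal Gram block with diagonal entries 2 and adjacent entries $\pm1$. Its determinant is $h+1$. The values of $h$ add up to $\omega$, and (6.7) follows. ∎

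For the fluctuations we need some information on $K_0$. It is computed in the Appendix.

**Lemma 6.2.** *Suppose that there are no gaps and $\tau\ge1$. Then $K_0$ is a direct sum over runs. On a run of length $L$, with $m=\lfloor L/2\rfloor$, its entries at even distance from the diagonal vanish. The entries of its $(2l+1)$-th superdiagonal add up to $2(-1)^l(m-l)$ for $0\le l<m$.*

*Proof of Theorem 6.2.* Let $V=AF'Z$, so that $WZ=XV$ and $V'V\to Z'JZ$. Let $\tilde V=V(V'V)^{-1/2}$. Equations (6.2), (6.6) and (6.7) give $\Delta_n(\tau)=\Delta^e+\Delta^f+o_P(T^{-1/2})$, where
$$\Delta^e=\log\det(c_n^{-1}\tilde V'X'X\tilde V),$$
$$\Delta^f=\log\frac{\det V'V}{\det Z'JZ}+\operatorname{tr}K_0(\hat H-H)-\operatorname{tr}(FF'-I).$$

First consider $\Delta^f$, which depends only on the factors. Without gaps $Z'JZ$ is diagonal. Up to $O_P(T^{-1})$, the logarithm is therefore the sum of $v'FA^2F'v/(v'Jv)-1$ over the columns $v$ of $Z$. All three terms now split over runs.

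Take a run of factor $j$ with length $L$ and $m=\lfloor L/2\rfloor$. Put $\eta_0=\hat\gamma_{jj}(0)-1$ and $\eta_l=\hat\gamma_{jj}(2l\tau)$ for $l\ge1$. By (3.1), its contributions are as follows, up to $O_P(T^{-1})$.

- To the logarithm it contributes $\eta_0+(-1)^m\eta_{m+1}$ if $L$ is odd, by (6.8), and nothing otherwise.
- The entries of $\hat H-H$ at distance $2l+1$ are $(\eta_l+\eta_{l+1})/2$. By Lemma 6.2, the contribution to the first trace is
$$2\sum_{l=0}^{m-1}(-1)^l(m-l)(\eta_l+\eta_{l+1})=2m\eta_0+2\sum_{l=1}^m(-1)^{l-1}\eta_l.$$
- To the last term it contributes $-L\eta_0$.

Thus $\eta_0$ cancels, and with it the fourth moment of the factors. For $l\ge1$, the coefficient of $\eta_l$ is $(-1)^{l-1}|\{2l-1,2l\}\cap[1,L]|$. Summing over runs,
$$\Delta^f=\sum_j\sum_{l\ge1}(-1)^{l-1}w_{jl}\,\hat\gamma_{jj}(2l\tau)+O_P(T^{-1}),\qquad w_{jl}=\big|S_j\cap[2(l-1)\tau,2l\tau)\big|.$$
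By the central limit theorem for finitely dependent sequences, the variables $\sqrt T\hat\gamma_{jj}(h)$, $h\ge1$, are asymptotically independent and standard normal. So $\sqrt T\Delta^f$ is asymptotically normal with variance $\sum_{j,l}w_{jl}^2=\sum_j(4\tau^2a_j+b_j^2)$.

Next consider $\Delta^e$, which is absent if $\omega=0$. Given the factors, the rows $\zeta_i'$ of $\sqrt TX\tilde V$ are i.i.d. with covariance $I_\omega$ and bounded fourth moments. Hence
$$\Delta^e=\frac1n\sum_{i=1}^n(\|\zeta_i\|^2-\omega)+O_P(n^{-1}).$$
The largest entry of $F$ tends to zero, and so does the largest entry of $\tilde V$. Conditionally, therefore, $\zeta_1$ is asymptotically standard normal, and
$$\operatorname{Var}(\|\zeta_1\|^2\mid F)=2\omega+(\mathrm E\varepsilon_{11}^4-3)\sum_t(\tilde V\tilde V')_{tt}^2\to2\omega.$$
The fourth moment of $\|\zeta_1\|$ thus tends to that of its limit law. This gives uniform integrability of $\|\zeta_1\|^4$, and hence Lindeberg's condition for the sum over $i$.

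It follows that, given the factors, $\sqrt T\Delta^e$ is asymptotically normal with variance $2\omega/c$. It is therefore asymptotically independent of $\sqrt T\Delta^f$, and the variances add. ∎

*Remark 6.1.* The rate in Theorem 6.2 is sharp. Keeping the quadratic term in (6.5) adds $-\langle\operatorname{tr}Q^{-1}(gK)^{-1}\rangle$ to (6.2) and improves its last error to $o_P(\lambda_{\min}^{-1})$. For $\tau=0$ and for $\tau>q$, (2.1) gives $gK=(zg-1)I$. The constant term of $(zg-1)^{-1}$ at infinity is $-(1+c)$ in the first case and $-(2+3c/2)$ in the second. For $\tau>q$, the statistic $\Delta_n(\tau)$ thus has the bias $(1+c/2+o_P(1))\operatorname{tr}Q^{-1}$.

*Remark 6.2.* The product carries information that the counts miss. The two models of Remark 5.1 have $\chi_1=1$ and $\chi_1=3/4$, so $\Delta_n(1)$ separates them.

## 7 Limits of individual outliers

By (3.1), $\sqrt T(\hat H-H)$ converges in law, jointly over finitely many lags, to the matrix $\Xi_\tau$ with entries
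$$\tfrac12\{\xi_{jj'}(i-i'+\tau)+\xi_{jj'}(i-i'-\tau)\}.$$
The variables $\xi_{jj'}(h)=\xi_{j'j}(-h)$ are centered normal and otherwise independent. They have variance 1, except that $\xi_{jj}(0)$ has variance $\mathrm Ef_{11}^4-1$.

**Theorem 7.1.** *Let $\tau\ge1$. Suppose that $Q/\lambda_n$ tends to a positive definite $\bar Q$, where $\lambda_n\to\infty$ and $\lambda_n/T\to\kappa\in[0,\infty)$. The $2\nu_\tau$ outliers of largest modulus, divided by $\lambda_n$, tend to the nonzero eigenvalues of $\bar QH$. The other $2\omega_\tau$, divided by $\sqrt{\lambda_n}$, converge in law to the roots $y$ of*
$$\det\big\{Z'(y^2\bar Q^{-1}-y\sqrt\kappa\,\Xi_\tau-cJ)Z\big\}=0.\tag{7.1}$$
*The convergence holds jointly over finitely many lags.*

*Proof.* By Weyl's inequality, the ordered eigenvalues of $\Phi$ and $UCU'$ differ by at most $\|M\|=O_P(1)$. The computation of (3.2), with $M$ replaced by 0, shows that the characteristic polynomial of $UCU'$ is a multiple of $z^{n-2r}p_n(z)$, where
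$$p_n(z)=\det\big\{z\hat H+W'W-(B'W-zQ^{-1/2})'(B'W-zQ^{-1/2})\big\}.$$
By Lemma 3.1, the coefficients of $\lambda_n^{-r}p_n(\lambda_ny)$ tend to those of $y^r\det(H-y\bar Q^{-1})$. This identifies the $2\nu$ roots of order $\lambda_n$.

Now put $z=\sqrt{\lambda_n}\,y$ and work in an eigenbasis of $H$. Divide the $2\nu$ rows belonging to nonzero eigenvalues by $\sqrt{\lambda_n}$. This shows that $\lambda_n^{-\nu}p_n(\sqrt{\lambda_n}\,y)$ converges in law, coefficientwise, to $\pm\operatorname{pdet}(H)y^{2\nu}$ times the determinant in (7.1).

That determinant has degree $2\omega$ and does not vanish at 0. Hurwitz's theorem therefore identifies $2\omega$ roots of order $\sqrt{\lambda_n}$. By Theorem 4.1(a), these $2\nu+2\omega$ roots account for all the outliers. ∎

*Remark 7.1.* Suppose that there are no gaps and $\tau>q$, so that $Z=I$ and $J=I/2$. The roots of (7.1) have sum $\sqrt\kappa\operatorname{tr}(\bar Q\Xi_\tau)$. This is a nondegenerate normal variable when $\kappa>0$, since the coefficient of $\xi_{11}(\tau)$ is positive. Their product is the constant $\det(-c\bar Q/2)$.

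*Remark 7.2.* The first order law survives cross-sectional correlation. Replace $e_t$ by $\Sigma^{1/2}e_t$, where $\|\Sigma\|=O(1)$ and $\operatorname{tr}\Sigma/T\to\tilde c>0$. Then $\|M\|=O_P(1)$. Conditioning on $X$ gives $B'W\to0$, and conditioning on $F$ gives $W'W\to\tilde cJ$ by Lemma 2.3.

If $\lambda_{\min}\to\infty$, then $p_n(z)\to\det(zH+\tilde cJ)$, which has degree $r-\omega$. The leading coefficient of $p_n$ is $\pm1/\det Q$. So exactly $r+\omega$ roots diverge, and the product of their moduli is asymptotic to $\det Q\operatorname{pdet}(H)\det(\tilde cZ'JZ)$. By Weyl's inequality and (6.7), Theorem 6.1 holds for the divergent eigenvalues, with $\tilde c$ in place of $c_n$.

## 8 Comparison with a simulation

Table 1 of BWXH lists the leading eigenvalues of one sample with $n=450$, $T=500$ and $k=q=2$. Its smallest outlier at lag 0 is 393, against $\sqrt T\approx22$. The figures below are computed from that table, with no new simulation and no fitted constant. The log product is $\sum\log(\ell/2c_n)$ at lag 0 and $\sum\log(|\ell|/c_n)$ at the other lags.

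| $\tau$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Outliers observed | 6 | 8 | 8 | 12 | 12 | 12 |
| Outliers by Theorem 4.1 | 6 | 8 | 8 | 12 | 12 | 12 |
| Largest modulus | 10031 | 6228 | 2865 | 641 | 156 | 129 |
| **Log product** | **36.30** | **36.25** | **36.40** | **35.87** | **36.12** | **36.20** |
| $\Delta_n(\tau)$ | | −0.05 | 0.10 | −0.43 | −0.18 | −0.10 |
| $\sigma_\tau/\sqrt T$ | | 0.17 | 0.21 | 0.25 | 0.25 | 0.25 |

Between lags 1 and 5 the largest outlier falls by a factor of 48, while every $\Delta_n(\tau)$ stays within two standard deviations of zero. At each of lags 1 and 2, the original table has four outliers above 200 and four below 50. This matches the two groups of sizes $2\nu=2\omega=4$ in Theorem 7.1.

## Appendix A. Some proofs

### A.1 Proof of Lemma 3.1

Fix $\rho'\in(d_\tau,\rho)$. By Lemma 2.1, w.h.p. $\|M\|\le\rho'$ and $\|X\|\le2+\sqrt c$. On this event,
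$$B'GW=\sum_{p\ge0}z^{-p-1}B'M^pXAF'.$$
Each row of $F$ is centered with covariance $I/T$. Hence $\mathrm E(\|B'M^pXAF'\|\mid X)=O(\rho'^{\,p}T^{-1/2})$, uniformly in $p$. Summing over $p$ proves the third claim.

For the other two claims, fix $z$ with $\operatorname{Im}z>\rho+2c$. For nonrandom real vectors $a\in\mathbb R^n$ and $b\in\mathbb R^{T+\tau}$ of norm at most 1, put
$$y=a+XAb,\qquad w=Ab+AX'Gy,\qquad\psi=b'Ab+y'Gy=a'Gy+b'w.$$
We show that
$$\psi-g(z)\|a\|^2-b'A(I-u(z)A)^{-1}b\to0,\tag{A.1}$$
with probability bounds uniform in $a$ and $b$.

*Truncation.* Truncate the $\varepsilon_{it}$ at a constant level, then center and standardize them. The change in $\sqrt TX$ has i.i.d. centered entries whose variance tends to zero as the level grows. By Lemma 2.1 at lag 0, the norm of the change in $X$ has an arbitrarily small limit. Since $\|G\|\le1/\operatorname{Im}z$, the form $\psi$ is Lipschitz in $X$ on norm-bounded sets. We may therefore assume that the $\varepsilon_{it}$ are bounded. All moments of $\|X\|$ are then bounded, by the standard net argument. Below, $O(\cdot)$ refers to every fixed $L^p$ norm.

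*Removal of one row.* Let $x_i'$ be the $i$-th row of $X$, and let $Y=A+AX'GXA$. Denote by $Y_i,w_i,\psi_i$ the quantities obtained after deleting this row and the $i$-th coordinate of $a$. They are independent of $x_i$. With $\xi_i=x_i'w_i$, the block inversion formula gives
$$G_{ii}=(z-x_i'Y_ix_i)^{-1},\qquad Y-Y_i=G_{ii}Y_ix_ix_i'Y_i,\qquad(Gy)_i=G_{ii}(a_i+\xi_i),$$
$$w-w_i=G_{ii}(a_i+\xi_i)Y_ix_i,\qquad\psi-\psi_i=G_{ii}(a_i+\xi_i)^2.$$
The norms of $Y_i$, $w_i$ and $x_i$ are $O(1)$. By Lemma 2.3, the variables $\xi_i$, $v'x_i$ and $v'Y_ix_i$ are $O(T^{-1/2})$, uniformly over nonrandom unit vectors $v$.

Since $\operatorname{tr}(Y-Y_i)=O(1)$, Lemma 2.2 gives $\operatorname{tr}Y-\mathrm E\operatorname{tr}Y=O(T^{1/2})$. Put $g_n=(z-T^{-1}\mathrm E\operatorname{tr}Y)^{-1}$. As $\operatorname{Im}\operatorname{tr}Y\le0$, we have $|g_n|\le1/\operatorname{Im}z$. Lemma 2.3 now yields
$$G_{ii}=g_n+O(T^{-1/2}).$$
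Averaging over $i$ and using Lemma 2.1 shows that $g_n\to g(z)$.

*Variance.* We have $\psi-(\psi_i+g_na_i^2)=O(|a_i|T^{-1/2}+T^{-1})$, and the subtracted term is independent of $x_i$. The martingale decomposition over rows gives $\operatorname{Var}\psi=O(T^{-1})$.

*Mean.* Using $\mathrm E\xi_i=0$ and $\sum|a_i|\le\sqrt n$, we get
$$\mathrm E\,a'Gy=g_n\|a\|^2+O(T^{-1/2}).$$
Similarly, uniformly over unit vectors $v$,
$$\mathrm E\,v'X'Gy=\sum_i\mathrm E\{(v'x_i)G_{ii}(a_i+\xi_i)\}=\frac{g_n}T\sum_iv'\mathrm Ew_i+O(T^{-1/2})=c_ng_n\,v'\mathrm Ew+O(T^{-1/2}).$$
Thus $\|(I-c_ng_nA)\mathrm Ew-Ab\|=O(T^{-1/2})$. For large $n$ we have $|c_ng_n|\le1/2$, and (A.1) follows.

*Conclusion.* Taking $b=0$ in (A.1) and polarizing gives the limit of $B'GB$. Next take $a=0$, condition on $F$, whose norm is $O_P(1)$, and polarize again. With (3.1), this gives
$$\hat K(z)=\sum_{p\ge0}u(z)^pFA^{p+1}F'+o_P(1)\to K(u(z)).$$
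W.h.p., both matrix functions are analytic and bounded by a constant on $|z|>(\rho+\rho')/2$, including infinity. Vitali's theorem, applied along almost surely convergent subsequences, makes the convergence uniform on $|z|\ge\rho$. ∎

### A.2 Proof of Lemma 6.2

Without gaps, distinct runs belong to different factors or to different residue classes modulo $\tau$. So $K(u)$ is a direct sum over runs. Fix a run and number its points $1,\dots,L$.

Write $u=2\beta/(1+\beta^2)$ with $|\beta|<1$. As a function of $z$, $\beta$ is odd, analytic on $|z|\ge\rho$, and zero at infinity. On the run,
$$I+uK(u)=\frac{1+\beta^2}{1-\beta^2}\big(\beta^{|a-b|}\big)_{a,b}.$$
This is a multiple of the matrix of Kac, Murdock and Szegő (1953). Direct multiplication shows that its inverse is $I-uP/2$, where
$$P=\sum_{a<L}(\delta_a\delta_{a+1}'+\delta_{a+1}\delta_a')+\beta(\delta_1\delta_1'+\delta_L\delta_L').$$
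Therefore $K(u)^{-1}=2P^{-1}-uI$, and $K_0=\langle2P^{-1}\rangle$.

The leading principal minors $\theta_0,\dots,\theta_{L-1}$ of $P$ are $1,\beta,-1,-\beta,1,\dots$. The determinant of $P$ is $(-1)^m(1-\beta^2)$ for $L=2m$, and $2(-1)^m\beta$ for $L=2m+1$. Cramer's rule gives
$$(P^{-1})_{ab}=(-1)^{b-a}\theta_{a-1}\theta_{L-b}/\det P\qquad(a\le b).$$

If $b-a$ is even, this is odd in $\beta$, so its mean over the circle vanishes. Now let $b-a=2l+1$.

- For $L=2m+1$, each of the $2(m-l)$ such entries of $2P^{-1}$ equals $(-1)^l$.
- For $L=2m$, the entries are analytic in $|\beta|<1$, so their means are their values at $\beta=0$. These are $2(-1)^l$ for the $m-l$ odd values of $a$, and zero for even $a$.

In both cases the sum is $2(-1)^l(m-l)$. ∎
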